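\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\ve{\mathbf{e}}
\def\vh{\mathbf{h}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\p{\mathbf{p}}
\def\s{\mathbf{s}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\0{\mathbf{0}}

\title{An Elementary Proof of the Correspondence Between\\
Prediction Markets and Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy and Frongillo described the losses that a share-based prediction
market can implement in terms of Bregman divergences. Their argument, like the
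shortest later one, goes through conjugate duality. We prove both directions
from first principles, using no duality theorem. Building the market takes one
minimization and one estimate. For the converse we write down the generator of
the divergence explicitly, as a support function plus a squared norm, and check
it by completing a square. This covers every market in the original statement,
including those whose cost function has a nondifferentiable conjugate.
\end{abstract}

\section{Introduction}

A prediction market can reward its traders in two ways. It can post a forecast
and pay anyone who changes it the resulting decrease in some loss, as in
Hanson's market scoring rules \cite{H03}. Or it can sell shares, at prices set
by a convex cost function \cite{CP07}. In their work on crowdsourcing learning
problems, Abernethy and Frongillo asked when the two designs pay the same
amounts. Their main result has two halves \cite[Theorems 1 and 2]{AF11}. A loss
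built from a Bregman divergence is, under suitable conditions, implemented by a
share-based market. Conversely, every loss implemented by such a market is built
from a Bregman divergence.

Both halves are proved by treating the cost function $C$ and the generator $R$
of the divergence as a conjugate pair. Is that the easiest route? It has two
drawbacks.

\paragraph{It rests on duality theory.} One needs to know that $R^{**}=R$, that
the conjugate of a strictly convex function is differentiable, and what the
range of its gradient is. For the converse one also needs $C^*$ to be closed and
strictly convex on a suitable domain. These facts are quoted or left implicit
in \cite{AF11}.

\paragraph{It asks for more regularity than a market has.} The converse takes
$R=C^*$ and differentiates it. But $C^*$ can have corners even when $C$ is
smooth, and then its Bregman divergence is undefined at prices the market
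actually quotes.

\medskip
In this paper we give a proof with neither drawback. To pass from a divergence
to a market we use only the existence of a minimum and the vanishing of the
derivative there. To pass back we use only the fact that a market's loss is an
inner product of a function of the hypothesis with a function of the outcome. A
single explicit formula turns such an inner product into a divergence.

The correspondence was developed for Arrow--Debreu securities by Chen and
Pennock \cite{CP07} and by Chen and Wortman Vaughan \cite{CV10}. The construction
$C=R^*$ for general payoffs is due to Abernethy, Chen and Wortman Vaughan
\cite{ACV11}, and later treatments include \cite{AF12,FW18}. The shortest
argument we know uses the \emph{mixed} Bregman divergence, or Fenchel--Young
loss, $R(\x)+C(\s)-\s\cdot\x$; see Dud\'ik et al.\ \cite[\S2.5]{DFV14} and
Blondel et al.\ \cite[\S3.2]{BMN20}. A trader's profit is visibly a difference of
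two such terms. However, converting them to ordinary divergences of a strictly
convex function again calls on Legendre duality \cite[\S26]{R70}, so both
drawbacks remain.

Our forward direction keeps the standard market and the mixed divergence. It
replaces the duality theorems by a direct estimate of a classical kind (compare
\cite{AR69}). The new ingredient is the construction for the converse,
Lemma~\ref{lem:lift}. It borrows two known ideas: generating a loss from a
support function \cite{M56,WC23}, and lifting points to a paraboloid
\cite{ES86}. We have not seen them combined for this purpose.

One word of the original statement needs care. Theorem 1 of \cite{AF11} assumes
that a map $\psi:\cH\to\cH'$ is ``one-to-one'', and its proof applies $\psi^{-1}$
to all of $\cH'$. We accordingly take $\psi$ to be a bijection. If $\psi$ is only
injective, the statement is false.

\paragraph{Layout:} Section~\ref{sec:defs} recalls the definitions.
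Section~\ref{sec:warmup} makes a simple observation about tangents, and
Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:examples} gives
examples, showing in particular that injectivity does not suffice and that the
choice $R=C^*$ cannot prove the converse in general.

\paragraph{Notation:} A set is \emph{relatively open} if it is open in its
affine hull, and gradients on such a set are taken within that hull.
\emph{Smooth} means differentiable. A convex function $R$ on a convex subset of
$\reals^m$ is \emph{closed} if its extension by $+\infty$ is lower semicontinuous
on $\reals^m$. Its \emph{conjugate} is $R^*(\s):=\sup_\x\{\s\cdot\x-R(\x)\}$.
When $R$ is differentiable at $\y$, its \emph{Bregman divergence} is
\[
  D_R(\x,\y):=R(\x)-R(\y)-\nabla R(\y)\cdot(\x-\y).
\]
No derivative at $\x$ is required. For instance, in \cite[\S3]{AF11} the function
$R$ is the negative entropy and $\x$ is a vertex of the simplex. We write
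$\|\cdot\|$ for the Euclidean norm and $\ve_i$ for the standard basis vectors.

\section{Scoring Rules and Automated Market Makers}\label{sec:defs}

The definitions in this section are those of \cite{AF11}. Throughout, $\cH$ is a
convex set of \emph{hypotheses} in a Euclidean space, and $\cO$ is a set of
\emph{outcomes}.

\subsection{Divergence-Based Scoring Rules}

A \emph{generalized scoring rule} (GSR) is a continuous loss
$L:\cH\times\cO\to\reals$ such that, for each distribution $P$ on $\cO$, the
minimizers of $\E_{X\sim P}[L(\cdot\,;X)]$ form a nonempty convex set.

\begin{definition}\label{def:div}
A GSR $L$ is \emph{divergence-based} if
\begin{equation}\label{eq:div}
  L(\w;X)=D_R(\rho(X),\psi(\w))+f(X)
\end{equation}
for some closed strictly convex function $R$ on a set $\cH'\subseteq\reals^m$,
with $R^*$ finite on $\reals^m$, and some maps $\rho:\cO\to\cH'$,
$\psi:\cH\to\cH'$ and $f:\cO\to\reals$.
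\end{definition}

\subsection{The Automated Prediction Market Maker}

\begin{definition}
An \emph{automated prediction market maker} (APMM) is a tuple
$(\cS,\cO,\rho,C)$. Here $\cS=\reals^n$ is the share space, the cost function
$C:\cS\to\reals$ is smooth and convex, the set of prices $\nabla C(\cS)$ is
relatively open, and the payoff function $\rho$ maps $\cO$ into $\nabla C(\cS)$.
The APMM \emph{implements} a GSR $L$ if there is a surjection
$\varphi:\cS\to\cH$ with
\[
  \rho(X)\cdot(\s'-\s)-C(\s')+C(\s)=L(\varphi(\s);X)-L(\varphi(\s');X)
\]
for all $\s,\s'\in\cS$ and $X\in\cO$.
\end{definition}

The left side is the profit from moving the share vector from $\s$ to $\s'$. The
identity says that $L(\varphi(\s);X)-C(\s)+\rho(X)\cdot\s$ does not depend on
$\s$. It is therefore equivalent to the existence of $g:\cO\to\reals$ with
\begin{equation}\label{eq:impl}
  L(\varphi(\s);X)=g(X)+C(\s)-\rho(X)\cdot\s
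  \qquad\text{for all $\s$ and $X$.}
\end{equation}

\section{Warm-up: Reading a Divergence off a Tangent}\label{sec:warmup}

A Bregman divergence is the gap between a function and its tangent. To compute
one, it is enough to find an affine function that touches from below.

\begin{lemma}\label{lem:tangent}
Let $U$ be relatively open and let $R:U\to\reals$ be differentiable at $\p$. If
$R(\x)-\s\cdot\x+c$ is nonnegative on $U$ and zero at $\x=\p$, then it equals
$D_R(\x,\p)$ for every $\x\in U$.
\end{lemma}
\begin{proof}
The derivative vanishes at the minimum $\p$, so
$\nabla R(\p)\cdot(\x-\p)=\s\cdot(\x-\p)$. Substitute this and
$R(\p)=\s\cdot\p-c$ into the definition of $D_R$.
\end{proof}

This already gives the formula behind \cite[Lemma 1]{AF11}, wherever that
formula is defined. We record it for comparison; neither theorem below uses it.

\begin{proposition}\label{prop:canonical}
If an APMM implements $L$ through $\varphi$, then there is $f:\cO\to\reals$ such
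that $L(\varphi(\s);X)=D_{C^*}(\rho(X),\nabla C(\s))+f(X)$ whenever $C^*$, as a
function on $\nabla C(\cS)$, is differentiable at $\nabla C(\s)$.
\end{proposition}
\begin{proof}
For any $\s$ and $\p=\nabla C(\s)$, the concave function
$\s'\mapsto\s'\cdot\p-C(\s')$ is stationary at $\s$, so
$C^*(\p)=\s\cdot\p-C(\s)$. Thus $C^*$ is finite on $\nabla C(\cS)$, and the
nonnegative function $C^*(\x)-\s\cdot\x+C(\s)$ is zero at $\p$. Apply
Lemma~\ref{lem:tangent} and \eqref{eq:impl}, with $f=g-C^*\circ\rho$.
\end{proof}

\section{Prediction Markets as Divergences}\label{sec:main}

We first build a market from a divergence. Since $\psi$ is onto, the further
hypothesis $\rho(\cO)\subseteq\psi(\cH)$ of \cite{AF11} holds automatically.

\begin{theorem}\label{thm:forward}
Let $L$ be a divergence-based GSR, written as in \eqref{eq:div} with $\cH'$
relatively open and $\psi:\cH\to\cH'$ a bijection. Then some APMM implements $L$.
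\end{theorem}
\begin{proof}
Let $C=R^*$, a finite convex function on $\cS=\reals^m$, and fix $\s$. The
function $R(\x)-\s\cdot\x$ is closed and strictly convex. Its sublevel sets are
bounded, because it is at least $\pm\ve_i\cdot\x-C(\s\pm\ve_i)$ for every $i$.
It therefore attains its infimum $-C(\s)$ at a unique point $\p(\s)\in\cH'$. As
$R$ is differentiable on $\psi(\cH)=\cH'$, Lemma~\ref{lem:tangent} gives
\begin{equation}\label{eq:gap}
  D_R(\x,\p(\s))=R(\x)-\s\cdot\x+C(\s)\qquad\text{for all }\x\in\cH'.
\end{equation}
Every $\y\in\cH'$ is the minimizer for $\s=\nabla R(\y)$, so
$\varphi(\s):=\psi^{-1}(\p(\s))$ is onto $\cH$. Putting $\x=\rho(X)$ in
\eqref{eq:gap} gives \eqref{eq:impl}, with $g=f+R\circ\rho$.

It remains to show that $C$ has gradient $\p:=\p(\s)$ at $\s$, for then
$\nabla C(\cS)=\cH'$ and $(\cS,\cO,\rho,C)$ is an APMM. By \eqref{eq:gap},
\[
  C(\s+\vh)-C(\s)-\vh\cdot\p
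  =\sup_{\x\in\cH'}\bigl\{\vh\cdot(\x-\p)-D_R(\x,\p)\bigr\}.
\]
Take any $\epsilon>0$ so small that $\cH'$ contains the closed $\epsilon$-ball
$B$ about $\p$ in its affine hull. On the boundary of $B$ the function
$D_R(\cdot,\p)$ is continuous and positive, hence at least $\delta\epsilon$ for
some $\delta>0$. It is convex and zero at $\p$, so
$D_R(\x,\p)\ge\delta\|\x-\p\|$ outside $B$. For $\|\vh\|\le\delta$, the
expression in braces is thus zero at $\p$, at most $\epsilon\|\vh\|$ on $B$, and
nonpositive outside $B$. The supremum lies in $[0,\epsilon\|\vh\|]$, as required.
\end{proof}

We turn to the converse. A support function is the natural way to express an
inner product as a gap above a tangent, but it need not be differentiable and it
is not strictly convex. Lifting to a paraboloid supplies the derivative. Adding
a squared norm supplies strict convexity. The addition affects only the term
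$f(X)$, because we place the hypotheses on a unit sphere orthogonal to the
outcomes.

\begin{lemma}\label{lem:lift}
Let $L$ be a GSR of the form
\begin{equation}\label{eq:inner}
  L(\w;X)=g(X)-\va(\w)\cdot\vb(X),\qquad \va(\w),\vb(X)\in\reals^d,
\end{equation}
with $\sup_\w\va(\w)\cdot\vb(X)<\infty$ for each $X$. Then $L$ is
divergence-based.
\end{lemma}
\begin{proof}
Let $A=\{\va(\w):\w\in\cH\}$. For
$\z=(\x,\vu,t)\in\reals^d\times\reals^d\times\reals$, put
\[
  \ell_\va(\z)=(\x+\vu)\cdot\va-\tfrac t2\|\va\|^2,\qquad
  \sigma(\z)=\sup_{\va\in A}\ell_\va(\z),\qquad
  R(\z)=\sigma(\z)+\|\z\|^2,
\]
and let $\cH'=\{\z:t\ge0,\ \sigma(\z)<\infty\}$. Since $\sigma$ is a supremum of
linear functions, $R$ is closed and strictly convex on $\cH'$. Since
$R(\z)\ge\ell_\va(\z)+\|\z\|^2$ for any fixed $\va\in A$, the conjugate $R^*$ is
finite everywhere. Define
\[
  \rho'(X)=(\vb(X),\0,0),\qquad
  \psi(\w)=\frac{(\0,\va(\w),1)}{\sqrt{1+\|\va(\w)\|^2}}.
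\]
The hypothesis says that $\rho'(X)\in\cH'$.

For $t>0$, completing the square gives
$2t\,\ell_\va(\z)=\|\x+\vu\|^2-\|\x+\vu-t\va\|^2$. Hence
$2t\,\sigma(\z)\le\|\x+\vu\|^2$, so $\cH'$ contains the half-space $t>0$, and
there
\begin{equation}\label{eq:squeeze}
  0\le\sigma(\z)-\ell_\va(\z)\le\frac{\|\x+\vu-t\va\|^2}{2t}
  \qquad\text{for all }\va\in A.
\end{equation}
For $\va=\va(\w)$, the right side is $O(\|\z-\psi(\w)\|^2)$ near $\psi(\w)$. So
$\sigma$ is differentiable at $\psi(\w)$, with tangent $\ell_{\va(\w)}$. The
divergence of the squared norm is the squared distance, and $\psi(\w)$ is a unit
vector orthogonal to $\rho'(X)$. Therefore
\begin{align*}
  D_R(\rho'(X),\psi(\w))
  &=\sigma(\rho'(X))-\ell_{\va(\w)}(\rho'(X))+\|\rho'(X)-\psi(\w)\|^2\\
  &=R(\rho'(X))+1-\va(\w)\cdot\vb(X).
\end{align*}
This differs from $L(\w;X)$ by a function of $X$ alone.
\end{proof}

\begin{theorem}\label{thm:converse}
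Every GSR implemented by an APMM is divergence-based.
\end{theorem}
\begin{proof}
For each $\w$ choose $\s_\w$ with $\varphi(\s_\w)=\w$. Then \eqref{eq:impl} gives
\eqref{eq:inner} with $\va(\w)=(\s_\w,C(\s_\w))$ and $\vb(X)=(\rho(X),-1)$. Since
$\rho(X)$ is a gradient of the convex function $C$, the quantity
$\rho(X)\cdot\s-C(\s)$ is bounded above in $\s$. Lemma~\ref{lem:lift} applies.
\end{proof}

Both theorems are now proved. We remark that $R$ can be made differentiable on
the whole interior $\{t>0\}$ of its domain, as the negative entropy is. Take $A$
in Lemma~\ref{lem:lift} to be the closed convex hull of the points $\va(\w)$,
which changes nothing in the proof. Given $\z_0=(\x_0,\vu_0,t_0)$ with $t_0>0$,
let $\va$ be the point of $A$ nearest to $(\x_0+\vu_0)/t_0$, and put
$\vv(\z)=\x+\vu-t\va$. Every $\va'\in A$ has $\vv(\z_0)\cdot(\va'-\va)\le0$, so
for $t>0$,
\[
  \ell_{\va'}(\z)-\ell_\va(\z)
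  =\vv(\z)\cdot(\va'-\va)-\tfrac t2\|\va'-\va\|^2
  \le\frac{\|\vv(\z)-\vv(\z_0)\|^2}{2t}.
\]
Taking the supremum over $\va'$ shows, as with \eqref{eq:squeeze}, that $\sigma$
is differentiable at $\z_0$.

\section{Example Losses at the Edge of the Theorems}\label{sec:examples}

\paragraph{Squared Loss on an Interval.} Theorem~\ref{thm:forward} fails if
$\psi$ is only injective, even when $\rho(\cO)\subseteq\psi(\cH)$. Take
$\cH=\cO=[0,1]$, $\cH'=\reals$, $R(x)=x^2$ and $f=0$, with $\rho$ and $\psi$ the
inclusions. This gives the GSR $L(w;X)=(w-X)^2$. Suppose an APMM with cost $C$
and payoff $\tilde\rho$ implemented it. By \eqref{eq:impl}, the convex function
$C(\s)-\tilde\rho(0)\cdot\s$ would be bounded on $\reals^n$, hence constant. As
$\varphi$ is onto, $L(\cdot\,;0)$ would be constant too, which it is not.

For injective $\psi$ our proof still constructs an APMM. It gives
\eqref{eq:impl} on the set of share vectors whose price lies in $\psi(\cH)$, and
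$\varphi$ maps that set onto $\cH$.

\paragraph{A Cost Function with a Flat Stretch.} Let $\cS=\cH=\reals$,
$\cO=\{0,1\}$, $\rho(X)=X$ and $C(s)=\frac12\max\{|s|-1,0\}^2$. This is an APMM
whose set of prices is $\reals$. With $\varphi$ the identity, it implements the
GSR $L(s;X)=C(s)-Xs$. Here $C^*(x)=|x|+x^2/2$ has a corner at the price $0$, so
$D_{C^*}(\cdot,0)$ is undefined.

In fact no representation $L(s;X)=D_R(\rho'(X),\psi(s))+f(X)$, in any dimension,
has $\rho'(0)\in\psi(\cH)$. If one did, strict convexity would force
$\psi(s)=\rho'(0)$ at every minimizer $s$ of $L(\cdot\,;0)$. In particular
$\psi(1)=\psi(-1)$, although $L(1;1)=-1$ and $L(-1;1)=1$. Thus any proof of
Theorem~\ref{thm:converse} for all APMMs must sometimes place an outcome outside
$\psi(\cH)$, as Lemma~\ref{lem:lift} does. When $C^*$ is differentiable on the
set of prices, Proposition~\ref{prop:canonical} supplies the familiar formula as
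well.

\paragraph{Regression.} Expanding \eqref{eq:div} puts any divergence-based loss
in the form \eqref{eq:inner}. Also, a GSR is bounded below in $\w$ for each $X$,
as one sees by taking $P$ to be a point mass. By Lemma~\ref{lem:lift}, a GSR is
therefore divergence-based exactly when it has the form \eqref{eq:inner}. The
mean squared error of a linear predictor $\w$ in the unit ball is a quadratic
polynomial in $\w$. It thus satisfies Definition~\ref{def:div}, contrary to a
remark in \cite[\S5]{AF11}. Being bounded and nonconstant in $\w$, it is still
not implemented by any APMM, by the argument of our first example.

\end{document}
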